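# The Cost of Wrong Labels in the One-Inclusion Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long's analysis of drifting concepts rests on directing the edges of the hypercube so that a vertex at distance $k$ from a class of VC-dimension $d$ has outdegree at most $15d+15k$. We determine the cost of bringing the coefficient of $d$ down to its noise-free value. If it is $1+\eta$, then the best possible coefficient of $k$ is $(1+o(1))\frac{\ln(1/\eta)}{4\eta}$ as $\eta\to0$.

The lower bound comes from covering codes of small VC-dimension. For $Cd^{38/39}\le k\le d/30$, where $C$ is a constant, we construct a class of VC-dimension at most $d$ that fits every labelling of $2d+\lfloor\sqrt{2dk\ln(d/k)}\rfloor$ points with at most $k$ errors. This is optimal to within an additive $O(\sqrt{dk})$. We also show that allowing a single wrong label can multiply the VC-dimension by $2-o(1)$, which is the largest possible factor.

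**Keywords:** Computational learning theory, one-inclusion graph, leave-one-out prediction, concept drift, covering codes, VC theory.

## 1. Introduction

When a concept changes over time, some of the labels in a sample are out of date. Long [12] handled this with two combinatorial lemmas about a set $F\subseteq\{0,1\}^m$ of VC-dimension $d$. His Lemma 15 says that allowing $k$ wrong labels raises the VC-dimension to at most $5(d+k)$.¹ His Lemma 16 says that all edges of the hypercube can be directed so that each vertex $v$ has outdegree at most $15(d+\rho(v,F))$, where $\rho$ is the Hamming distance. The drift rate that he derived from these is optimal to within a constant factor. In this paper, we ask how far the lemmas themselves can be improved.

An orientation of the hypercube is a rule for predicting any one label from the others, and the outdegree of $v$ is the number of leave-one-out mistakes that the rule makes on $v$. Let $B_k(F)$ be the set of vertices within distance $k$ of $F$. Taking the worst case over all $m$ and all $F$ of VC-dimension at most $d$, let

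- $V(d,k)$ be the VC-dimension of $B_k(F)$, and
- $M(d,k)$ be the least maximum outdegree of an orientation of the graph induced by $B_k(F)$.

Thus $M(d,k)$ is the optimal leave-one-out mistake bound when at most $k$ labels are wrong.

Haussler, Littlestone and Warmuth [9] proved that $M(d,0)\le d$, and the coefficient 1 cannot be lowered (see also [11]). Mathiasen, Qian and Zhivotovskiy [13] recently improved Long's bound to $k+O(\sqrt{dk}+d)$, which has the right leading term when wrong labels are numerous. When they are few, one would hope for the mirror image, $d+O(\sqrt{dk}+k)$. The obvious examples leave room for even more: Hamming balls give only $M(d,k)\ge d+k$.

We show that the mirror image is false. There is a constant $C$ such that, for $Cd^{38/39}\le k\le d/30$, both $M(d,k)$ and $V(d,k)/2$ equal

$$d+\sqrt{\tfrac12\,dk\ln(d/k)}+O(\sqrt{dk}).$$

The upper bound holds for all $1\le k\le d$. For bounds of Long's linear form, we show that a coefficient of $1+\eta$ on $d$ requires a coefficient of $(1+o(1))\frac{\ln(1/\eta)}{4\eta}$ on $\rho(v,F)$ as $\eta\to0$, and that this suffices. In particular, no bound $d+\beta\rho(v,F)$ holds, however large the constant $\beta$.

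Our main construction is a class whose $k$-neighborhood is the whole cube, although its VC-dimension is well below half the number of coordinates. On uniformly random labels, every prediction rule is wrong half of the time, so the lower bounds apply to randomized rules too. They concern worst-case leave-one-out prediction, and we do not claim a new necessary condition on the rate of drift.

### 1.1. A single wrong label

A binary linear code of dimension $d$ has VC-dimension $d$. If its covering radius is $o(d)$, counting shows that its length is $(1+o(1))d$. This might suggest that a few wrong labels have little effect on the VC-dimension. We prove that, on the contrary,

$$2d-O(\sqrt{d\ln d})\le V(d,1)\le 2d+1.$$

Equivalently, changing each concept on at most one point can nearly halve the VC-dimension of a class. The least VC-dimension obtainable through such changes has been used as a complexity measure by Ben-David, Hanneke, Mansouri and Shaeiri [3].

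## 2. Preliminaries

We identify elements of $\{0,1\}^m$, called *words*, with subsets of $\{1,\dots,m\}$. Classes are nonempty. For a set $T$ of coordinates, $F|_T$ is the set of restrictions to $T$ of members of $F$, and $F$ *shatters* $T$ if $F|_T=\{0,1\}^T$. The largest size of a shattered set is $\mathrm{VCdim}(F)$. The VC-dimension of a Cartesian product is the sum of the VC-dimensions of its factors.

The *covering radius* of $F$ is $\max_v\rho(v,F)$. Its *mean distance* is the average of $\rho(v,F)$ over all words $v$.

For $W\subseteq\{0,1\}^m$, let $\mathrm{edges}(W)$ be the number of pairs in $W$ at distance 1. The *density* of $W$ is $\mathrm{edges}(W)/|W|$. If $B_k(F)$ shatters $T$, then $B_k(F|_T)$ is a whole cube, of density $|T|/2$. Therefore

$$V(d,k)\le 2M(d,k).\tag{1}$$

The following consequence of Hall's theorem is the usual way to obtain orientations (see [9, 1, 13]).

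**LEMMA 1** ([7]) *Give each vertex $v$ of a finite graph a nonnegative integer $c_v$. If every vertex set $W$ spans at most $\sum_{v\in W}c_v$ edges, then the edges can be directed so that each $v$ has outdegree at most $c_v$.*

**LEMMA 2** ([10]) *If $X$ is a sum of $n$ independent random variables, each confined to an interval of length $L$, then for $x>0$ each of $\mathbf{Pr}(X\ge\mathbf EX+x)$ and $\mathbf{Pr}(X\le\mathbf EX-x)$ is at most $\exp(-2x^2/(nL^2))$.*

We include the short proofs of two more known facts. Write $x_S$ for the monomial $\prod_{i\in S}x_i$.

**LEMMA 3** ([6, 15]) *Every real function on $F$ agrees on $F$ with a polynomial of degree at most $\mathrm{VCdim}(F)$.*

**Proof:** If $S$ is not shattered, the indicator of a missing pattern on $S$ vanishes on $F$. It equals $\pm x_S$ plus terms of lower degree, so $x_S$ can be replaced by such terms. Repeat this as long as possible. □

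**LEMMA 4** (SEE [12]) $V(d,k)\le5(d+k)$.

**Proof:** Suppose $B_k(F)$ shatters $n$ coordinates. By Sauer's lemma [14], $F$ has at most $\sum_{i\le d}\binom ni$ restrictions to them. Hence
$$2^n\le\sum_{i\le d}\binom ni\sum_{i\le k}\binom ni\le 10^{d+k}(1.1)^{2n},$$
and taking logarithms gives $n\le5(d+k)$. □

## 3. Covering codes of small VC-dimension

This section contains the constructions. We start with covering radius one.

### 3.1. One wrong label

To prevent a set $T$ from being shattered, we must exclude every word that carries some pattern on $T$. We want each excluded word to have a neighbor that is not excluded. The plan is to let words name coordinates. Whenever $T$ contains a clear majority of the coordinates, some pattern on $T$ will name a member of $T$, whatever the other bits are. Changing the named bit will lead back into the class.

The naming mechanism is nearest-neighbor decoding of a random code. It is borrowed from the theory of localized errors [2], in which the sender knows which positions are unreliable and the receiver does not.

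**LEMMA 5** *For each $n\ge2$, there is an $F\subseteq\{0,1\}^n$ of covering radius at most 1 with $\mathrm{VCdim}(F)<n/2+1+\sqrt{n\ln(4n)}$.*

**Proof:** Draw words $c_1,\dots,c_n$ independently and uniformly. Say that $i$ *excludes* $v$ if $v$ agrees with $c_i$ in coordinate $i$ and
$$\rho(v,c_j)\ge\rho(v,c_i)+2\quad\text{for all }j\ne i.$$
Let $F$ consist of the words that no $i$ excludes.

Suppose $i$ excludes $v$, and obtain $v'$ by changing coordinate $i$. Then $i$ does not exclude $v'$. Neither does any $j\ne i$, because $\rho(v',c_i)\le\rho(v',c_j)$. So the covering radius is at most 1.

Fix $T$ with $|T|\ge n/2+1+\sqrt{n\ln(4n)}$. Let $X_{ij}$ be the number of disagreements between $c_i$ and $c_j$ inside $T$, minus the number outside $T$. Call the pair $\{i,j\}$ *bad* if $X_{ij}\le1$. Since $\mathbf EX_{ij}=|T|-n/2$, Lemma 2 shows that a pair is bad with probability at most $(4n)^{-2}$.

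Suppose some $i\in T$ belongs to no bad pair. Every $v$ that agrees with $c_i$ on $T$ then has $\rho(v,c_j)-\rho(v,c_i)\ge X_{ij}\ge2$ for all $j\ne i$. So $i$ excludes every such $v$, and $T$ is not shattered.

Consequently, if $T$ is shattered, the graph of bad pairs has more than $n/2$ non-isolated vertices, and so contains a forest with $\lceil n/4\rceil$ edges. The words $c_i\oplus c_j$ along the edges of a fixed forest are independent. Thus $T$ is shattered with probability at most
$$\left(\frac{n^2}{2}\cdot\frac1{16n^2}\right)^{\lceil n/4\rceil}<2^{-n}.$$
A union bound over $T$ completes the proof. □

**THEOREM 1** *For $d\ge2$, we have $2d-O(\sqrt{d\ln d})\le V(d,1)\le2d+1$.*

**Proof:** For the lower bound we may assume that $d$ is large. Apply Lemma 5 with the largest $n$ for which its bound is at most $d$.

For the upper bound, split any $2d+2$ coordinates into two sets of size $d+1$. Each set has a pattern that is missing from $F$. A word carrying both patterns is at distance at least 2 from $F$, so $B_1(F)$ does not shatter the union. □

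### 3.2. Many wrong labels

To push the VC-dimension below $n/2$, we must deal with sets $T$ that contain only a minority of the coordinates. We first show that it is enough to control the mean distance. The reason is that a union of a few long products shatters little more than one of them does.

**LEMMA 6** *Suppose $F\subseteq\{0,1\}^n$ has VC-dimension $d$ and mean distance $\mu$. For each $u\in\mathbf N$, there is a $G\subseteq\{0,1\}^{un}$ with covering radius at most $u(\mu+1)$ and $\mathrm{VCdim}(G)\le ud+n^4$.*

**Proof:** Draw $z_1,\dots,z_{n^3}$ independently and uniformly from $\{0,1\}^n$, and let $F_i=F\oplus z_i$. For a fixed word $x$, the average over $i$ of $\rho(x,F_i)$ exceeds $\mu+1$ with probability at most $e^{-2n}$, by Lemma 2. We can therefore fix the $z_i$'s so that this happens for no $x$. Let
$$G=\bigcup_i F_i^{\,u}.$$
For any $(x_1,\dots,x_u)$, the average over $i$ of its distance from $F_i^{\,u}$ is at most $u(\mu+1)$. This bounds the covering radius.

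If $|T|>ud+n^4$, then more than $n^3$ of the $u$ blocks contain more than $d$ elements of $T$. Assign a different such block to each $i$, and choose a pattern on its part of $T$ that is missing from $F_i$. No member of $G$ carries all of these patterns, so $T$ is not shattered. □

The next lemma is the main construction. Each member of the class will consist of a *core*, taken from a random list, together with at most $a$ further elements in each block of coordinates.

Suppose that $T$ has more than $a$ elements in a block $I$, and consider the pattern that is 1 on $T\cap I$ and 0 on the rest of $T$. The ones force the core to meet $T$ inside $I$, while the zeros forbid it to meet $T$ anywhere else. A set $T$ can be tailored to a few cores, but to be shattered it needs a separate core for each such block. We make the list short enough to prevent this, and long enough that every balanced word nearly contains a core. The latter step is the standard random covering argument (see [5]).

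**LEMMA 7** *Choose an even $b\ge2$ and integers $0\le a,t<b/2$. Let $s=b/2-a$ and $r=2b^2$. If*
$$\binom ba\binom{s+t}{t}\ge8(b+1)2^b,\tag{2}$$
*then there is an $F\subseteq\{0,1\}^{br}$ with $\mathrm{VCdim}(F)<(a+1)r$ and mean distance at most $(t+\sqrt b/2)r$.*

**Proof:** Divide the coordinates into $r$ blocks of size $b$. Let
$$p=\frac{s+t}{b-a}\in(0,1),\qquad q=\binom{b/2}{s}\binom{b/2}{t}p^{s+t}(1-p)^{b-s-t}.$$
The binomial distribution with parameters $b-a$ and $p$ has its mode at $s+t$, so that value has probability at least $1/(b+1)$. Using this, rearranging factorials, and applying (2), we get
$$\frac{q}{(1-p)^a}\ge\frac{\binom{b/2}{s}\binom{b/2}{t}}{(b+1)\binom{b-a}{s+t}}=\frac{\binom ba\binom{s+t}{t}}{(b+1)\binom b{b/2}}\ge e^2.\tag{3}$$

Let $N=\lceil e^rq^{-r}\rceil$. Draw cores $K_1,\dots,K_N$ independently, each containing each coordinate independently with probability $p$. Define
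$$F=\{K_j\cup E:\ 1\le j\le N,\ |E\cap I|\le a\text{ for every block }I\}.$$

We first bound the mean distance. Call $v$ *balanced* if it has $b/2$ elements in each block. Say that a core *fits* a balanced $v$ if, in each block, it has exactly $s$ elements inside $v$ and $t$ elements outside $v$. If $K_j$ fits $v$, then $v\setminus K_j$ has $a$ elements in each block. So $v\cup K_j\in F$, and $\rho(v,F)\le tr$.

A given core fits a given balanced word with probability $q^r$. The probability that some balanced word is fitted by no core is therefore at most
$$2^{br}\exp(-Nq^r)\le2^{br}\exp(-e^r)\le(2/e)^{br}.\tag{4}$$
The weight of a uniformly random block has standard deviation $\sqrt b/2$, so the expected distance from a uniformly random word to the nearest balanced word is at most $r\sqrt b/2$. Outside the event in (4), the mean distance of $F$ is as claimed.

Next we bound the VC-dimension. Fix $T$ with $|T|=(a+1)r$, and call a block $I$ *heavy* if $|T\cap I|>a$. The numbers $|T\cap I|-a$ sum to $r$ and are at most $b$, so there are at least $r/b=2b$ heavy blocks. Call a core *confined* if its intersection with $T$ lies within one block.

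Suppose $T$ is shattered. For each heavy block $I$, some member $K_j\cup E$ of $F$ meets $T$ in exactly $T\cap I$. Since $|E\cap I|\le a<|T\cap I|$, this implies
$$\emptyset\ne K_j\cap T\subseteq I.$$
Different heavy blocks thus require different cores, and at least $2b$ cores are confined.

A given core is confined with probability at most $r(1-p)^{|T|-b}\le r(1-p)^{ar}$. By (3), $N\le2e^{-r}(1-p)^{-ar}$. Since the cores are independent and $r\ge8$,
$$\mathbf{Pr}(T\text{ is shattered})\le\big(Nr(1-p)^{ar}\big)^{2b}\le(2re^{-r})^{2b}\le e^{-br}.$$
So some set of size $(a+1)r$ is shattered with probability at most $(2/e)^{br}$. This and (4) sum to less than 1. □

**THEOREM 2** *There is a constant $C$ such that, for any $0<\delta\le e^{-4}$ and any $n\ge C\delta^{-39}$, there is an $F\subseteq\{0,1\}^n$ with covering radius at most $\delta n$ and*
$$\mathrm{VCdim}(F)\le\frac n2\left(1-\sqrt{\delta\ln(1/\delta)}\right).$$

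**Proof:** Let $\epsilon=\frac12\sqrt{\delta\ln(1/\delta)}$, so that $\sqrt\delta\le\epsilon\le e^{-2}$. Let $b$ be the least even integer that is at least $C_0\delta^{-3}$, where $C_0$ is a large constant. Note that $\delta b\ge b^{2/3}$. Set
$$a=\lfloor(1/2-\epsilon)b\rfloor-2,\qquad t=\lfloor\delta b-\sqrt b\rfloor,\qquad s=b/2-a.$$
Then $0\le a,t<b/2$.

We verify (2). Let $h$ be the binary entropy function, in nats. By Stirling's formula,
$$\ln\left(\binom ba\binom{s+t}t\right)\ge b\left(h(\tfrac12-\epsilon)+\delta\ln\frac{\epsilon+\delta}{\delta}+\epsilon\ln\frac{\epsilon+\delta}\epsilon\right)-O(\sqrt b\ln b),$$
where the implied constant is absolute. For the first term,
$$\ln2-h(\tfrac12-\epsilon)=\sum_{j\ge1}\frac{(2\epsilon)^{2j}}{2j(2j-1)}\le2\epsilon^2+4\epsilon^4\le2\epsilon^2+\delta/4,$$
using $\delta\ln^2(1/\delta)\le1$. The second term is at least $\frac\delta2\ln(1/\delta)=2\epsilon^2$, because $\epsilon\ge\sqrt\delta$. The third is at least $\delta/2$, because $\delta\le\epsilon$. Hence
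$$\ln\left(\binom ba\binom{s+t}t\right)\ge b\ln2+b^{2/3}/4-O(\sqrt b\ln b),$$
which gives (2) if $C_0$ is large enough.

Lemma 7 now provides a class on $n_0=br=2b^3$ coordinates. Its VC-dimension is at most $(1/2-\epsilon-1/b)n_0$, and its mean distance is at most $\delta n_0-1$. Apply Lemma 6 with $u=\lfloor n/n_0\rfloor$, and take the product with a full cube on the remaining $n-un_0$ coordinates. The result has covering radius at most $\delta n$ and VC-dimension at most
$$(1/2-\epsilon)n-n/b+n_0^4+n_0.$$
This is at most $(1/2-\epsilon)n$ once $n\ge2bn_0^4=32b^{13}$. □

## 4. The matching upper bound

We now show that Theorem 2 cannot be substantially improved, even if the full cube is replaced by an arbitrary dense subgraph.

For $0<\theta<1$, let $A_\theta$ be a random set of coordinates that omits each coordinate independently with probability $\theta$. We estimate the expected size of $W|_{A_\theta}$ in two ways. If $W$ is close to a class of small VC-dimension, the restriction cannot be much smaller than $W$. If $W$ is dense, it must be.

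The first estimate combines Lemma 3 with random sampling in the manner of Clarkson and Shor [4].

**LEMMA 8** *Suppose $\mathrm{VCdim}(F)\le d$ and $\emptyset\ne W\subseteq B_k(F)$. Choose $0<\tau\le1$, and let*
$$\ell=k\ln(1/\tau)+1,\qquad d'=d+10\tau(d+k)+\ell.\tag{5}$$
*Then for all $0<\theta<1$,*
$$\mathbf E\,\big|W|_{A_\theta}\big|\ge e^{-\ell}(1-\theta)^{d'}|W|.$$

**Proof:** By Lemmas 3 and 4, the real functions on $W$ have a basis $\mathcal M$ consisting of $|W|$ monomials of degree at most $5(d+k)$. For each $v\in W$, let $E(v)$ be the set of coordinates in which $v$ differs from a fixed nearest member of $F$.

Let $R$ contain each coordinate independently with probability $\tau$, and define
$$W'=\{v\in W:E(v)\subseteq R\},\qquad\mathcal M'=\{x_S\in\mathcal M:|S\cap R|>d'-d\}.$$
Each $v\in W$ is in $W'$ with probability at least $\tau^k=e^{1-\ell}$. For $x_S\in\mathcal M$,
$$\mathbf E\,e^{|S\cap R|}\le e^{(e-1)\tau|S|}\le e^{10\tau(d+k)},$$
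so by Markov's inequality $x_S$ is in $\mathcal M'$ with probability at most $e^{-\ell}$. We can therefore fix $R$ so that
$$|W'|-|\mathcal M'|\ge e^{-\ell}|W|.$$

The members of $\mathcal M$ span all functions on $W'$. Hence those of $\mathcal M\setminus\mathcal M'$ span a space of functions on $W'$ of dimension at least $e^{-\ell}|W|$. Write such a monomial as $x_{S\cap R}\,x_{S\setminus R}$. Outside $R$, every word of $W'$ agrees with a member of $F$. By Lemma 3, applied to the restriction of $F$ to those coordinates, the second factor agrees on $W'$ with a polynomial of degree at most $d$. The first factor has degree at most $d'-d$.

It follows that at least $e^{-\ell}|W|$ monomials of degree at most $d'$ are linearly independent on $W'$, and hence on $W$. Those whose variables all lie in $A_\theta$ are linearly independent on $W|_{A_\theta}$, so their number is at most $\big|W|_{A_\theta}\big|$. Each has this property with probability at least $(1-\theta)^{d'}$. □

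The second estimate holds with equality when $W$ is a subcube. For general $W$ the difficulty is that the degrees can be very uneven, and we compensate for this by weighting the vertices.

**LEMMA 9** *Suppose $W\subseteq\{0,1\}^m$ is connected and has density $D$, and that no subset of $W$ has greater density. Then for all $0<\theta<1$,*
$$\mathbf E\,\big|W|_{A_\theta}\big|\le(1-\theta/2)^{2D}|W|.$$

**Proof:** Degrees and edges refer to the graph induced by $W$. Let $a=-\ln(1-\theta/2)$ and $c=\theta/(1-\theta/2)$, and note that $c/2>a$. For $y\in\mathbf R^W$, define
$$\Phi(y)=c\sum_{\text{edges }uv}\ln\cosh\frac{y_u-y_v}2-a\sum_v(\deg v-2D)\,y_v.$$

We claim that $\Phi$ attains its minimum. Since $\sum_v(\deg v-2D)=0$, adding a constant to $y$ does not change $\Phi$. For any $S\subseteq W$, the inequality $\mathrm{edges}(S)\le D|S|$ shows that $\sum_{v\in S}(\deg v-2D)$ is at most the number of edges leaving $S$. Integrating this over the level sets $S=\{v:y_v>x\}$ gives
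$$\sum_v(\deg v-2D)\,y_v\le\sum_{\text{edges }uv}|y_u-y_v|.$$
Since $\ln\cosh x\ge|x|-\ln2$, we obtain
$$\Phi(y)\ge(c/2-a)\sum_{\text{edges }uv}|y_u-y_v|-c\,\mathrm{edges}(W)\ln2.$$
As $W$ is connected, the claim follows.

Fix a minimizer $y$. For adjacent $v$ and $u$, let
$$w(v,u)=\frac{e^{y_u}}{e^{y_u}+e^{y_v}}=\frac12+\frac12\tanh\frac{y_u-y_v}2.$$
The equation $\partial\Phi/\partial y_v=0$ reads
$$a\deg v+c\sum_{u\sim v}\left(w(v,u)-\tfrac12\right)=2aD.\tag{6}$$

Now fix a set $A$ of coordinates. Let $Q_A(v)$ be the product of $1-w(v,u)$ over the neighbors $u$ that agree with $v$ on $A$. Let $G$ be the set of words in $W$ having a given restriction in $W|_A$, and let $Z$ be a random element of $G$ with probabilities $P(v)$ proportional to $e^{y_v}$. Write $Z_{-i}$ for all components of $Z$ but the $i$th. For $v\in G$,
$$Q_A(v)=\prod_{i\notin A}\mathbf{Pr}(Z_i=v_i\mid Z_{-i}=v_{-i}).$$
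With $H$ denoting Shannon entropy in nats, Jensen's inequality gives
$$\sum_{v\in G}Q_A(v)=\mathbf E\,\frac{Q_A(Z)}{P(Z)}\ge\exp\Big(H(Z)-\sum_{i\notin A}H(Z_i\mid Z_{-i})\Big)\ge1.$$
The last step is Han's inequality [8]: expand $H(Z)$ by the chain rule, and use the fact that conditioning does not increase entropy.

Summing over the sets $G$, we get $\big|W|_A\big|\le\sum_{v\in W}Q_A(v)$. The neighbors of $v$ differ from it in distinct coordinates, so
$$\mathbf E\,\big|W|_{A_\theta}\big|\le\sum_{v\in W}\prod_{u\sim v}\big(1-\theta w(v,u)\big).$$
By concavity, $\ln(1-\theta w)\le-a-c(w-\frac12)$. Together with (6), this shows that each product is at most $e^{-2aD}=(1-\theta/2)^{2D}$. □

**LEMMA 10** *If $\mathrm{VCdim}(F)\le d$, and $\tau,\ell,d'$ are as in Lemma 8, then every nonempty subset of $B_k(F)$ has density at most $d'+\sqrt{d'\ell}+\ell$.*

**Proof:** Let $W\subseteq B_k(F)$ have the greatest density, $D$. Passing to a component, we may assume that $W$ is connected. We may also assume that $D>d'$. By Lemmas 8 and 9,
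$$e^{-\ell}(1-\theta)^{d'}\le(1-\theta/2)^{2D}.$$
Put $1-\theta=e^{-\lambda}$ with $\lambda>0$. Then $1-\theta/2=e^{-\lambda/2}\cosh(\lambda/2)\le e^{-\lambda/2+\lambda^2/8}$, so
$$\lambda(D-d')-\lambda^2D/4\le\ell.$$
Taking $\lambda=2(D-d')/D$ yields $D\le d'+\sqrt{D\ell}$. This implies $\sqrt D\le\sqrt{d'}+\sqrt\ell$, and substituting back completes the proof. □

**THEOREM 3** *There is a constant $C$ for which the following hold. For all integers $1\le k\le d$,*
$$\tfrac12V(d,k)\le M(d,k)\le d+\sqrt{\tfrac12\,dk\ln(d/k)}+C\sqrt{dk}.$$
*If $Cd^{38/39}\le k\le d/30$, then also*²
$$V(d,k)\ge2d+\left\lfloor\sqrt{2dk\ln(d/k)}\right\rfloor.$$

**Proof:** Take $\tau=\sqrt{k/d}$ in (5). Then $\ell=\frac k2\ln(d/k)+1=O(\sqrt{dk})$ and $d'=d+O(\sqrt{dk})$. Therefore
$$\sqrt{d'\ell}\le\sqrt{d\ell}+\sqrt{(d'-d)\ell}\le\sqrt{\tfrac12dk\ln(d/k)}+O(\sqrt{dk}).$$
The first assertion follows from Lemmas 10 and 1, and (1).

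For the second, let $n=2d+\lfloor\sqrt{2dk\ln(d/k)}\rfloor$ and $\delta=k/n$. Then $2d\le n\le3d$ and $\delta\le1/60<e^{-4}$. If $C$ is large enough, Theorem 2 applies. It gives a class $F$ with $B_k(F)=\{0,1\}^n$ and
$$\mathrm{VCdim}(F)\le\tfrac12\left(n-\sqrt{nk\ln(n/k)}\right)\le\tfrac12\left(n-\sqrt{2dk\ln(d/k)}\right)\le d.\qquad\square$$

Finally, we return to the form of Long's Lemma 16, in which one orientation serves all distances at once. Say that a pair $(\alpha,\beta)$ of nonnegative reals is *admissible* if, for every $m$ and every class $F\subseteq\{0,1\}^m$, the edges of the hypercube can be directed so that each $v$ has outdegree at most
$$\lceil\alpha\,\mathrm{VCdim}(F)+\beta\,\rho(v,F)\rceil.$$

**THEOREM 4** *As $\eta\to0^+$, the infimum of the $\beta$ for which $(1+\eta,\beta)$ is admissible is*
$$(1+o(1))\,\frac{\ln(1/\eta)}{4\eta}.$$
*The same holds for the infimum of the $\beta$ for which $V(d,k)\le2((1+\eta)d+\beta k)$ for all $d$ and $k$. In particular, no pair $(1,\beta)$ is admissible.*

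**Proof:** We begin with the lower bound. For small $\eta$, choose $\delta\le e^{-4}$ so that $\delta\ln(1/\delta)=4\eta^2$. Then $\delta=(2+o(1))\eta^2/\ln(1/\eta)$. For all large $n$, Theorem 2 gives a class in $\{0,1\}^n$ with covering radius at most $\delta n$ and VC-dimension at most $(1/2-\eta)n$. Every orientation of the $n$-cube has a vertex of outdegree at least $n/2$, so either property of $\beta$ implies
$$n/2\le(1+\eta)(1/2-\eta)n+\beta\delta n+1.$$
Letting $n\to\infty$, we get $\beta\ge\eta/(2\delta)=(1-o(1))\ln(1/\eta)/(4\eta)$.

For the upper bound, let $\tau=\eta/\ln(1/\eta)$, and define $\gamma$ by $(1+\gamma)(1+10\tau)=1+\eta$. Then $\gamma=(1-o(1))\eta$. Set
$$c=2+\gamma+\frac1{4\gamma},\qquad\beta=10\tau(1+\gamma)+c\ln\frac1\tau=(1+o(1))\frac{\ln(1/\eta)}{4\eta}.$$
Since $\sqrt{d'\ell}\le\gamma d'+\ell/(4\gamma)$, Lemma 10 shows that, for every $F$ and $k$, each nonempty subset of $B_k(F)$ has density at most
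$$(1+\eta)\mathrm{VCdim}(F)+\beta k+c.\tag{7}$$

We replace $k$ by an average distance, and remove $c$, by taking Cartesian powers. Choose $F$ and a nonempty $W\subseteq\{0,1\}^m$. Let $D$ be the density of $W$, and let $\mu$ be the average of $\rho(v,F)$ over $W$. The set $W^r$ has density $rD$. Let $k_r=\lceil r\mu+r^{2/3}\rceil$. By Chebyshev's inequality, the fraction of $W^r$ outside $B_{k_r}(F^r)$ tends to 0 as $r\to\infty$. All degrees are at most $mr$, so the part inside has density at least $rD-o(r)$. Applying (7) to this part, dividing by $r$, and passing to the limit, we get $D\le(1+\eta)\mathrm{VCdim}(F)+\beta\mu$. In other words,
$$\mathrm{edges}(W)\le\sum_{v\in W}\big((1+\eta)\mathrm{VCdim}(F)+\beta\rho(v,F)\big).\tag{8}$$

By Lemma 1, $(1+\eta,\beta)$ is admissible. If $B_k(F)$ shatters $T$, applying (8) to $F|_T$ and $W=\{0,1\}^T$ gives $|T|/2\le(1+\eta)\mathrm{VCdim}(F)+\beta k$, as required. □

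## Notes

1. Long states this for the words at distance $k-1$ or $k$ from $F$. The worst case is the same as for $B_k(F)$: after appending $k$ coordinates on which all members of $F$ vanish, any word within distance $k$ extends to a word at distance exactly $k$.
2. We have not optimized the exponent $38/39$. We do not determine the order of $M(d,k)-d$ for smaller $k$, such as constant $k$. Theorem 4 is not affected by this restriction.
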